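# Brownian web fluctuations of the planar minimum spanning tree, and an error bound for clustering based on connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $k$-median problem under the connectivity cost can be solved exactly, with clusters that are subtrees of the minimum spanning tree (MST). We study how accurate such clusters can be for $n$ independent points drawn from a density in the plane. The density is assumed positive and $C^3$ near an arc of a gradient line that contains no critical point. We prove that any finite family of MST branches near this arc converges, after a deterministic rescaling, to coalescing Brownian motions. This is convergence to the Brownian web in the finite-dimensional sense. The width of the fluctuations is determined, up to logarithms, by the four-arm probability of critical disc percolation. If the arc separates two true classes, then with probability tending to one, every partition of the MST into a bounded number of subtrees misclassifies at least $n^{7/8}/(\log n)^C$ points.

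**Keywords** Connectivity · Clustering · Minimum spanning tree · Brownian web · Percolation

## 1 Introduction

Many clustering algorithms build the Euclidean MST of the data and delete a few of its edges. They need no bandwidth and can follow clusters of irregular shape. Wan, Zhang, Guo and Miao [1] gave this approach an exact optimization model. Their cost between two nodes is the longest edge on the MST path between them. Their algorithm, OPM, minimizes the resulting $k$-median objective in polynomial time, and their Constraint 2 requires each cluster to be a subtree.

Those authors distinguish the partition of least cost from the true partition, and they report weaker results when clusters overlap. For overlapping clusters, a standard definition of the true partition is by the basins of attraction of the density [2, 3]. In the plane, the boundaries of these basins are gradient lines. Three questions arise:

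1. Scale: how far does a branch of the MST stray from a gradient line?
2. Law: what is the joint distribution of the branches at that scale?
3. Accuracy: can a better choice of deleted edges remove the resulting errors?

We answer them in the plane, along gradient lines of a positive $C^3$ density and away from its critical points. The contributions are as follows:

1. The lateral fluctuations have a scale $\sigma_n$ that is identified up to powers of $\log n$. At this scale, finitely many branches converge jointly to coalescing Brownian motions, and their merging times converge too (Theorem 1). No value of a critical exponent is assumed.
2. When a gradient line separates two classes, every partition into $k$ subtrees misclassifies a fraction at least $n^{-1/8}$ of the sample, up to logarithms and with probability tending to one. This holds for each fixed $k$, even if the partition is chosen with knowledge of the true labels (Theorem 2).

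Section 2 reviews related work. Section 3 states and proves the limit theorem. Section 4 derives the error bound. Section 5 discusses rates and limitations, and Section 6 concludes.

## 2 Related work

The relevant research falls into two groups: statistical work on clustering, and probabilistic work on random trees.

Exact center-based clustering under the connectivity cost is treated in [1], and for general ultrametrics in [4]. Hartigan [5] and Penrose [6] used percolation to show that single linkage recovers only a fraction of a high-density cluster in dimension two or more. Stuetzle [7] proposed to prune the MST by subtree size. These works do not describe the fluctuations of cluster boundaries. For methods that estimate the gradient of the density, there are error bounds for basin boundaries [8], confidence bands for gradient lines [9], and rates for a modified density peak algorithm [10]. Their proofs use a consistent gradient estimator, which the MST does not supply.

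Scaling limits of homogeneous planar MSTs were studied by Aizenman, Burchard, Newman and Wilson [11] and by Garban, Pete and Schramm [12]. The length $\ell$ used below is the analogue of the front width in gradient percolation, analyzed by Nolin [13]. The Brownian web [14, 15] is the scaling limit of Poisson trees [16] and of the directed spanning forest [17]. In those two models, each point chooses its parent by a rule with a prescribed direction. The MST has no such rule, and its direction comes only from the slow variation of the density.

Our proof imports near-critical estimates from Bhattacharjee, Peccati and Yogeshwaran [18] and from Manolescu and Santoro [19]. Lemma 5 adapts the stability argument of Kesten [20], in the form used in [21]. The use of successive longest edges in Lemma 7 comes from invasion percolation [22]. Approximating a position by a martingale of conditional expectations is also a standard device.

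## 3 Fluctuation theory based on connectivity

### 3.1 Branches near a gradient line

Let $T$ be the Euclidean MST of $n$ independent points with density $f$ on $\mathbb R^2$. Let $\gamma$ be a compact arc of an integral curve of $\nabla f$. We assume throughout that **$f$ is positive and $C^3$ near $\gamma$, and $\nabla f\ne0$ on $\gamma$**. Nothing is assumed about $f$ elsewhere.

A thin tube around $\gamma$ has $C^2$ coordinates $(p,t)$. Here $t=\log f$, while $p$ is constant on gradient lines and vanishes on $\gamma$. Fix $t_0<t_1$ strictly between the values of $t$ at the two ends of $\gamma$.

Root $T$ at the sample point nearest to the upper end of $\gamma$. The **branch** of a node $v$ is its tree path to the root. For $t\ge t(v)$, let $P_v(t)$ be the value of $p$ at the first node of this branch where $\log f\ge t$.

### 3.2 The percolation scale

The $r$-graph of a point set joins points at distance at most $r$. Its paths are called $r$-open, and its components are $r$-clusters. A curve is $r$-vacant if it avoids the closed discs of radius $r/2$ around the points.

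Let $\lambda_c$ be the critical Poisson intensity for $r=1$. At criticality, let $\alpha(a,b)$ be the probability that the annulus with radii $a\le b$ has four crossings that are alternately occupied and vacant. Put

$$\alpha(b)=\alpha(1,b),\qquad w(b)=\frac1{b^2\alpha(b)}.$$

For intensity $\lambda$ and radius $r$ in fixed compact subsets of $(0,\infty)$, write $\xi=\log(\lambda r^2/\lambda_c)$. We use three known facts.

- **(P1)** For $1\le a\le b\le b'$, we have $\alpha(a,b')\asymp\alpha(a,b)\alpha(b,b')$ and $\alpha(a,b)\ge c(a/b)^{2-c}$.
- **(P2)** If $|\xi|\le Aw(b)$, a $3b\times b$ rectangle has an occupied lengthwise crossing with probability at least $c(A)>0$. The same holds for a vacant crossing.
- **(P3)** If $\xi\ge w(a)$ and $b\ge a$, the occupied crossing fails with probability at most $Ce^{-cb/a}$. If $\xi\le-w(a)$, the same holds for the vacant crossing.

Fact (P1) is [18, Theorem 1.3] together with [19, (2.16)]. Facts (P2) and (P3) follow from [19, Theorem 2.4] by (P1), the Russo–Seymour–Welsh theorem [19, Proposition 2.2] and the usual finite-size renormalization. We also use the Harris and BK inequalities [23].

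Let $N=\sqrt n$, let $\ell$ be the least positive integer with $w(\ell)\le\ell/N$, and put

$$\theta=\theta_n=\ell/N.$$

By (P1), $c(a/b)^2\le w(b)/w(a)\le C(a/b)^c$ for $a\le b$. Hence $w(\ell)\asymp\theta$, and

$$cn^{-1/4}\le\theta\le Cn^{-c}.\tag{1}$$

The upper bound is immediate from these inequalities. For the lower bound, (P3) shows that the parameters $\xi=\pm w(b)$ can be distinguished in a box of side $Cb$. The total variation distance between the two processes there is $O(bw(b))$. Thus $w(b)\ge c/b$, which gives $\ell\ge c\sqrt N$.

### 3.3 The limit of the branches

**Theorem 1** *Under the assumptions of Section 3.1, there are constants $C,p_0>0$, deterministic numbers $\sigma_n$, and deterministic piecewise linear increasing bijections $c_n:[t_0,t_1]\to[0,1]$ with the following properties. For large $n$, the ratio $\sigma_n/\sqrt{\theta_n}$ and the slopes of $c_n$ lie between $(\log n)^{-C}$ and $(\log n)^C$.*

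1. *With probability tending to one, every node $v$ in the tube with $|p(v)|\le p_0$ and $t(v)\in[t_0,t_1]$ satisfies*
$$\sup_{t(v)\le t\le t_1}|P_v(t)-p(v)|\le\sigma_n(\log n)^C.$$
2. *Fix finitely many distinct points $(a_i,u_i)\in\mathbb R\times[0,1)$. Let $v^i$ be the node nearest to the point with coordinates $(a_i\sigma_n,c_n^{-1}(u_i))$. Then the paths*
$$u\longmapsto\sigma_n^{-1}P_{v^i}\big(c_n^{-1}(u)\big),\qquad u_i\le u\le1,$$
*converge jointly in law, in the uniform norm, to standard coalescing Brownian motions started from the points $(a_i,u_i)$. Jointly with the paths, the level of the first common node of two branches, measured by $c_n$, converges to their coalescence time. Both times are truncated at $1$.*

***(see Proofs 1–4)***

In part 2 we set $P_v(t)=p(v)$ for $t<t(v)$.

### 3.4 Relevant proof

Dilate the plane by $N$. Until the end of Proof 4, replace the sample by a Poisson process of intensity $\lambda(z)=f(z/N)$. We write $p$ for the dilated lateral coordinate and call $y=N\log\lambda$ the **height**. Edge lengths are Euclidean. Other distances may be measured in the coordinates $(p,y)$, which changes them by a bounded factor.

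We also need **flat models**. A flat model has intensity

$$\lambda_0(z)=\exp(c_0+\kappa z_2/N+\beta z_2^2/N^2)\tag{2}$$

on $[-cN,cN]^2$, with lateral coordinate $z_1$. Its parameters are bounded, and $\kappa$ is positive and bounded away from zero. Proof 1 applies uniformly to the original model and to flat models. All statements concern a slightly smaller tube, and branches are followed only while they remain in it.

Put $L=\log N$. The notation $\tilde O(\cdot)$ hides a fixed power of $L$. An event is **negligible** if its probability is $O(N^{-A})$ for every $A$. We discard polynomially many negligible events without further comment. This is harmless in conditional expectations too: all variables are polynomially bounded, and the conditional probability of a negligible event is negligible outside another negligible event.

We use the scales

$$h=\ell L^5,\qquad \tau=\ell\lceil L^6\rceil,\qquad g=\ell L^{12},\qquad s=\ell/L^{C_0},$$

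where $C_0$ is chosen so that $w(s)\ge L^7\theta$. Let $r(y)=(\lambda_ce^{-y/N})^{1/2}$. At height $y'$, the $r(y)$-graph has parameter $\xi=(y'-y)/N$.

#### 3.4.1 Proof 1 – local structure

We use two standard properties of the MST. A tree path minimizes the longest edge among all paths with the same endpoints. Consequently, each $r$-cluster spans an $r$-open subtree.

**Lemma 1** *If a tree edge $vv'$ crosses a segment $ab$ between two other nodes, then $v$ or $v'$ is within distance $|a-b|$ of $a$.*

*Proof of Lemma 1* The open disc with diameter $vv'$ contains no node. Hence the quadrilateral $vav'b$ has angles at most $\pi/2$ at $a$ and $b$. Its angle at $v$ or at $v'$ is therefore at least $\pi/2$, and $ab$ is the longest side of the corresponding triangle. □

**Lemma 2** *Outside a negligible event, tree edges have length at most $L$. Moreover, for each level $y\in\ell\mathbb Z$ there is an $r(y)$-cluster $G(y)\subset G(y-\ell)$, of diameter at least $cN$, such that:*

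- *(a) every tree path of diameter at least $h$ that has a node above height $y+h$ meets $G(y)$;*
- *(b) $G(y)$ has no node in the tube below height $y-h$;*
- *(c) every $r(y-\ell)$-open tree path of diameter at least $h$ meets $G(y)$.*

*In particular, a node belongs to $G(y)$ exactly when its $r(y)$-cluster reaches distance $h$ from it.*

*Proof of Lemma 2* An edge longer than $L$ requires an empty disc of diameter $L$, which is negligible.

Let $m=\ell L^2$. By (P3), all $3m\times m$ grid rectangles above height $y+m$ have $r(y)$-open crossings. All those below height $y-m$ have $r(y)$-vacant crossings. The open crossings form a connected net, and we let $G(y)$ be its cluster. Nets of consecutive levels cross, which gives the inclusion. Lemma 1 gives (a), and the vacant circuits give (b).

By the same reasoning, a path violating (c) lies in the band of heights $y\pm C_1m$, for a constant $C_1$. Let $A$ be the union of the $r(y)$-clusters that reach height $y+3C_1m$ in the tube. Any of these clusters that enters the band crosses the net and is therefore $G(y)$. By Lemma 1, the violating path meets no node or edge of $A$.

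Given $A$, the remaining points form a Poisson process on a subset of the plane. Complete them to a copy $\eta'$ of the whole process that is independent of $A$. It suffices to exclude a long $r(y-\ell)$-open path of $\eta'$ in the band that meets no edge of $A$. This event depends only on $(A,\eta')$. We may therefore compute its probability with $\eta'$ independent of the whole original process $\eta$.

Divide the band into columns of width $Cm$. In the middle of each column, take a square of side $\ell$ at height $y$. Call the column successful if both of the following occur inside it:

- In $\eta$, an $r(y)$-open vertical crossing of the square is connected to height $y+4C_1m$.
- In $\eta'$, an $r(y-\ell)$-vacant horizontal crossing of the square is connected by a vacant curve to height $y-4C_1m$.

Each event follows from crossings of boundedly many rectangles at each scale $2^i\ell\le Cm$. By (P2), (P3) and monotonicity, each such crossing has probability at least $\max(c,1-Ce^{-c2^i})$. By the Harris inequality, a column is successful with probability at least $c'>0$.

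The two crossings of the square intersect, so a successful column blocks the path. Separated columns are independent, so every run of $L^2$ columns contains a successful one. The path thus has diameter $O(mL^2)<h$. □

Write $G_j=G(j\tau)$ and $r_j=r(j\tau)$. A node is **at step $j$** if its height is within $\tau/4$ of $j\tau$. For such a node $v$, put $v_j=v$. For $i>j$, let $v_i$ be the first node of the subtree $G_i$ on the tree path from $v$ to $G_i$. Put $X_i=p(v_i)$.

The subtrees are nested, so the nodes $v_i$ lie in order on one tree path. Two such paths stay together once they meet. In the original model this path is the initial part of the branch of $v$. Indeed, fix a level above $Nt_1$ and macroscopically below the root. By Lemma 2(a), the root joins the cluster of that level within distance $h+L$.

**Lemma 3** *Outside a negligible event, the following hold for nodes at step $j$.*

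- *(a) The node $v_{j+1}$ is within $O(h)$ of height $(j+1)\tau$, and the path from $v_j$ to it has diameter at most $g$. This path is determined by the points within distance $g$ of $v_j$ whose heights lie between $(j-\frac13)\tau$ and $(j+\frac43)\tau$.*
- *(b) If $X'_j-X_j\ge3g$, then $X'_i\ge X_i-2g$ for all $i\ge j$. If also $X''_j-X'_j\ge3g$ and $v_i=v''_i$, then $v'_i=v_i$.*
- *(c) The nodes whose lateral coordinates lie in an interval of length $O(g)$ have only $\tilde O(1)$ distinct values of $v_{j+2}$.*

*Proof of Lemma 3* (a) Run Prim's algorithm from $v_j$ until it meets $G_{j+1}$, which it does at $v_{j+1}$. Consider the tree path from $v_j$ to any explored node. By Lemma 2(a), it stays below height $(j+1)\tau+O(h)$. By the same lemma, it cannot travel farther than $h+L$ before entering some $G(y)$ with $y\ge y(v_j)-O(h)$.

After entering $G(y)$, with $y\le(j+1)\tau$, the path stays in $G(y)$. The reason is that Prim's algorithm takes no edge longer than $r(y)$ until it has exhausted that cluster. By Lemma 2(c), the path travels at most $h+L$ before entering $G(y+\ell)$.

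Its diameter is therefore $O(h\tau/\ell)\le g/2$. By Lemma 2(b), it stays above height $y(v_j)-O(h)$. Finally, each choice of the algorithm, and each test for membership in $G_{j+1}$, can be made within distance $O(h)$ of the explored set. The same argument takes a node at any height to a node at some step within distance $g$.

(b) The MST is a plane tree. Follow each branch from its last visit to height $(j+\frac12)\tau$ to its first visit to height $(i+\frac12)\tau$. These visits are within $g$ of its positions at steps $j$ and $i$. If $v_{i+1}\ne v'_{i+1}$, the two curves are disjoint and keep their lateral order. Otherwise $|X_i-X'_i|\le2g$.

For the second claim, the two outer curves and the starting level enclose the beginning of the middle curve. The middle curve later rises above this enclosure. It must therefore meet an outer curve at or before $v_i$.

(c) Distinct values of $v_{j+2}$ give disjoint $r_{j+1}$-open paths from step $j+1$ to step $j+2$. They lie in a region of diameter $O(g)$ where $|\xi|=O(\tau/N)\le w(s)$. Each crosses one of $\tilde O(1)$ fixed annuli of size $s$. By (P2), such an annulus is crossed with probability at most $1-c$. By the BK inequality, $L^2$ disjoint crossings of it are negligible. □

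Let $\mathcal F_j$ be generated by the points of the tube below height $(j+\frac12)\tau$. It may also contain extra information independent of the points above that height. By Lemma 3(a), a branch with an $\mathcal F_j$-measurable start at step $j$ is adapted. We relabel the starting step as $0$ when convenient.

#### 3.4.2 Proof 2 – flat models

**Lemma 4** *In a flat model, let $\theta^{-0.1}\le K\le\theta^{-1/2}$. There is a deterministic number $V$, with $L^{-C}K\ell^2\le V\le L^CK\ell^2$, such that the following hold conditionally on $\mathcal F_0$ for all $\mathcal F_0$-measurable starts at step $0$.*

- *(a) $E(X_K-X_0)=O(g)$. If $|X_0-X_0'|=O(g)$, then $E|X_j-X_j'|=O(g)$ for all $j\le K$.*
- *(b) $E(X_K-X_0)^2=V+\tilde O(\ell^2\sqrt K)$.*
- *(c) If $|X_0-X'_0|\le d$, then $P(v_K\ne v'_K)=\tilde O\big(d/(\ell\sqrt K)+K^{-1/4}\big)$.*
- *(d) For $K/3\le j\le K$, we have $E(X_K-X_j)=\tilde O(\ell K^{-1/4})$.*

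*Proof of Lemma 4* A **fresh branch** starts from the node nearest to a prescribed point with lateral coordinate $x$ at height $(j+1)\tau$. By Lemma 3(a), it is independent of $\mathcal F_j$ and does not feel the boundary of the model. By reflection, its expected lateral position at every later step is $x$.

**Step 1 (A martingale).** Given $\mathcal F_j$, enclose a branch between fresh branches started at $X_j\pm Cg$. Lemma 3(b) gives $E(X_K\mid\mathcal F_j)=X_j+O(g)$. Enclosing two nearby branches in the same way proves the rest of (a).

Thus $M_j=E(X_K\mid\mathcal F_j)$ is a martingale with increments $O(g)$, and $|M_j-X_j|=O(g)$. Azuma's inequality gives $|X_K-X_0|=\tilde O(\ell\sqrt K)$ outside a negligible event. By Lemma 3(a), $M_j$ is a function of $v_j$ and of the points within distance $g$ of $v_j$ whose heights lie between $(j-\frac13)\tau$ and $(j+\frac12)\tau$.

**Step 2 (The variance does not degenerate).** We claim that

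$$\operatorname{Var}(M_{j+3}\mid\mathcal F_j)\ge\ell^2L^{-C}.\tag{3}$$

Let $J=\tilde O(1)$ be the integer bound in Lemma 3(c) for intervals of length $3g$. For $i=0,\dots,J$, translate $v_j$ and all points below height $(j+\frac12)\tau$ laterally by $d_i=i\ell/(J+1)$. Leave the upper points unchanged, and call the resulting martingale value $M^{(i)}_{j+3}$.

The upper process is laterally invariant in law. Hence, given $\mathcal F_j$, each $M^{(i)}_{j+3}-d_i$ has the law of $M_{j+3}$.

The $J+1$ positions at step $j+1$ are upper points in an interval of length $3g$. Their later branches depend only on the upper points. Two of them therefore coincide at step $j+3$, and they have the same value of $M^{(i)}_{j+3}$. It follows that

$$\sum_{i=0}^J\big(M^{(i)}_{j+3}-d_i-M_j\big)^2\ge\frac{\ell^2}{2(J+1)^2}.$$

Taking conditional expectations proves (3).

Let $Z$ be the displacement up to step $K$ of the fresh branch started at lateral position $X_0$ at step $1$, and set $V=EZ^2$. Step 1 and (3) give the bounds on $V$. By (a), $E|X_K-X_0-Z|=O(g)$. Both displacements are $\tilde O(\ell\sqrt K)$, so (b) follows.

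**Step 3 (Coalescence).** While two branches are more than $Cg$ apart, their martingale increments over three steps are conditionally independent. Their difference then satisfies (3).

Suppose the initial distance is at most $d$, where $g\le d\le\ell\sqrt K$. Stop the difference when it falls below $C'g$ or exceeds $\ell\sqrt K$. Optional stopping bounds the probability of the second outcome by $O(d/(\ell\sqrt K))$. Optional stopping for the square bounds the expected duration by $\tilde O(d\sqrt K/\ell)$. Therefore

$$P(\text{the branches do not come within }O(g)\text{ in }K/2\text{ steps})=\tilde O\big(d/(\ell\sqrt K)\big).\tag{4}$$

It remains to show that nearby branches actually merge. Let $q$ be the probability that two fresh branches at distance $Cg$ have not merged after $K/3$ steps. Start $Q+1$ fresh branches with this spacing, where $Q=\lceil K^{1/4}\rceil$. By Lemma 3(b), the number of unmerged consecutive pairs is less than the number of distinct final nodes.

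If the two extreme branches come within $O(g)$ in the first $K/6$ steps, Lemma 3(b,c) bounds this number by $\tilde O(1)$. Otherwise it is at most $Q$. Translation invariance and (4) give

$$Qq\le\tilde O(1)+Q\cdot\tilde O(Q/\sqrt K).$$

Hence $q=\tilde O(K^{-1/4})$, uniformly in the starting step. To obtain (c), wait for the approach in (4), and then enclose both branches between two fresh ones.

**Step 4 (Loss of memory).** We have $E(X_K-X_j)=E(M_j-X_j)$. The variable $M_j-X_j$ is $O(g)$, and for a fresh branch it has mean zero. By (c), our branch has merged with the fresh branch of Step 2 by step $j$, except with probability $\tilde O(K^{-1/4})$. On merging, the two variables agree. This proves (d). □

#### 3.4.3 Proof 3 – comparison with a flat model

We first bound the number of edges at which a small distortion can redirect a branch.

For a process of intensity $\lambda_c$, consider graphs that lie between the $(1-\Delta)$-graph and the $(1+\Delta)$-graph of the points in the annulus with radii $a,b$. Let $W(a,b)$ be the event that some such graph has two distinct crossing clusters. Here a cluster is crossing if it comes within distance $2$ of both boundary circles.

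**Lemma 5** *For a sufficiently small constant $c>0$, if $\Delta\le cw(B)$ and $10\le a\le b\le B$, then $P(W(a,b))\le C\alpha(a,b)$.*

*Proof of Lemma 5* Write $\bar\alpha(a,b)=P(W(a,b))$, with value $1$ for a degenerate annulus. On $W(a,b)$, choose a witnessing graph $\omega$ that differs from the $1$-graph in as few edges as possible.

Changing any differing edge $e$ destroys the event. Either its deletion splits a crossing cluster into two noncrossing parts, or its insertion joins two crossing clusters. In both cases, its endpoints lie in different clusters of $\omega-e$, and each of these reaches a boundary circle.

If no differing edge lies at radius between $4a$ and $b/4$, the critical four-arm event holds in a comparable annulus. Otherwise take the outermost such edge. Its radius lies in $[\rho,2\rho]$ for some dyadic $\rho$. Three events then occur in disjoint regions:

- the event $W(10,\rho/4)$ around $e$;
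- the event $W(a,\rho/2)$ around the origin;
- the critical four-arm event between radii $4\rho$ and $b/8$.

The length of $e$ lies in an interval of size $2\Delta$. The Mecke formula and (P1) give

$$\bar\alpha(a,b)\le C\alpha(a,b)+C\Delta\sum_{2a\le\rho\le b/4}\rho^2\,\bar\alpha(10,\rho/4)\,\bar\alpha(a,\rho/2)\,\alpha(\rho,b).$$

Suppose inductively that $\bar\alpha\le A\alpha$ for outer radii at most $b/2$. For bounded ratios of radii this holds trivially when $A$ is large. By (P1), $\sum_{\rho\le B}\rho^2\alpha(\rho)\le C/w(B)$. The right side above is therefore at most

$$C'\big(1+A^2\Delta/w(B)\big)\alpha(a,b).$$

Taking $A\ge2C'$ and then $c\le A^{-2}$ closes the induction. □

Return to the original model. A pair of nodes is **pivotal for step $j$** if:

- its length lies in $[r_{j+1},r_{j-1}]$;
- its heights lie between $(j-\frac54)\tau$ and $(j+3)\tau$;
- in the annulus around it with outer radius $s$ and a large constant inner radius, some graph between the $r_{j+1}$-graph and the $r_{j-1}$-graph has two crossing clusters.

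**Lemma 6** *In a fixed region of diameter $O(g)$, each of the following events has probability $\tilde O(\varepsilon/\theta)$:*

- *(a) some pivotal pair for step $j$ has length in a prescribed interval of size $\varepsilon$;*
- *(b) two distinct pivotal pairs for step $j$ have lengths within $\varepsilon$ of each other.*

*Proof of Lemma 6* In a disc of radius $s$ centered at $0$, the map

$$z\mapsto\Big(\int_0^{z_1}\lambda(x,z_2)\,dx\big/\lambda(0),\ z_2\Big)$$

makes the intensity constant and distorts lengths by $1+O(\theta)$. Thus Lemma 5 applies after a dilation, with $\Delta=O(\tau/N)=o(w(s))$.

By the Mecke formula, the expected count in (a) is at most $Cg^2\varepsilon\alpha(s)$. This is $\tilde O(\varepsilon/\theta)$, since $\ell^2\alpha(\ell)\asymp1/\theta$.

For (b), suppose that the pairs are at distance of order $\rho\le s$. Use the disjoint annuli of outer radius $\rho/4$ around each pair, and the annulus from $4\rho$ to $s$ around both. At larger distances use only two annuli, of outer radius $s/4$. The expected count is at most

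$$Cg^2\Delta\varepsilon\Big(\sum_{\rho\le s}\rho^2\alpha(\rho)^2\alpha(\rho,s)+g^2\alpha(s)^2\Big)=\tilde O(\Delta\varepsilon/\theta^2)=\tilde O(\varepsilon/\theta).$$

The sum is dyadic, and its first term also covers pairs that share a node. □

The flat model **associated with a point $x'$** is (2) with $c_0=\log f$, $\kappa=|\nabla\log f|$ and $\beta=\frac12\operatorname{tr}\nabla^2\log f$, all evaluated at $x'/N$.

**Lemma 7** *Let $\theta^{-0.2}\le K\le\theta^{-0.49}$ and $\theta K\le\delta\le\theta^{0.01}/K$. Let $x,x'$ be $\mathcal F_0$-measurable points at the height of step $0$, with $|x-x'|=O(\delta N)$.*

*Given $\mathcal F_0$, the original model can be coupled with the flat model associated with $x'$, through a map $\Phi$, so that the following holds. Take any $\mathcal F_0$-measurable start at step $0$ within distance $Kg$ of $x$. Let $\tilde v_j,\tilde X_j$ describe the flat branch started from $\Phi v_3$. Then, for $4\le j\le K$,*

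$$P(\Phi v_j\ne\tilde v_j)=\tilde O(K\delta),\qquad E\big|X_j-p(x)-|\nabla p(x')|\tilde X_j\big|=\tilde O(\ell K\delta).$$

*Proof of Lemma 7*

**Step 1 (An almost conformal map).** Use a complex coordinate $z=z_1+iz_2$ centered at $x$, with axes along $\nabla p$ and $\nabla f$. Work in the disc of radius $R=CKg$. Then $R/N=\tilde O(\delta)$ and $R^2/N^2\le\theta$. Write

$$\log\lambda(z)=c_0+\kappa_xz_2/N+H(z)/N^2+O(|z|^3/N^3),$$

where $H$ is a quadratic form. Choose $\beta_x$ so that $H-\beta_xz_2^2$ is harmonic. The parameters $\kappa,\beta$ associated with $x'$ differ from $\kappa_x,\beta_x$ by $O(\delta)$.

Set $\Psi(z)=z+az^2/N+bz^3/N^2$, with complex coefficients defined by

$$4\operatorname{Re}(az)=(\kappa_x-\kappa)z_2,\qquad 6\operatorname{Re}(bz^2)=H(z)-\beta_xz_2^2.$$

Put $\lambda_1=(\lambda_0\circ\Psi)|\Psi'|^2$. Taylor expansion shows that $\log(\lambda/\lambda_1)=\tilde O(\delta R^2/N^2)$, with gradient $\tilde O(\delta R/N^2)$.

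Define $\Xi(z)=(\Xi_1(z),z_2)$ by

$$\int_0^{\Xi_1(z)}\lambda_1(q,z_2)\,dq=\int_0^{z_1}\lambda(q,z_2)\,dq.$$

Differentiation gives $D\Xi=I+\tilde O(\delta\theta)$. The map $\Phi=\Psi\circ\Xi$ carries intensity $\lambda$ to intensity $\lambda_0$.

Since $\Psi$ is conformal and $|\Psi''|=\tilde O(\delta/N)$, the map $\Phi$ has two distortion bounds:

- Each edge length changes by a factor $1+O(\varepsilon_1)$, where $\varepsilon_1=\tilde O(\theta K\delta)=o(\theta)$.
- The ratio of the lengths of two edges in a region of diameter $O(g)$ changes by a factor $1+O(\varepsilon_2)$, where $\varepsilon_2=\tilde O(\theta\delta)$.

Heights change by $\tilde O(\ell K\delta)=o(\ell)$, and

$$p(z)-p(x)=|\nabla p(x')|(\Phi z)_1+\tilde O(\ell K\delta).\tag{5}$$

Apply $\Phi$ to the points of the disc not revealed by $\mathcal F_0$. Add independent points outside the image of that region to obtain the flat model, with clusters $\tilde G_j$. By the last assertion of Lemma 2, near the branch we have

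$$v\in G_{j+1}\ \Rightarrow\ \Phi v\in\tilde G_j\ \Rightarrow\ v\in G_{j-1}.\tag{6}$$

**Step 2 (Only a near tie redirects the branch).** For $j\ge3$, let $B_j$ be the event of Lemma 6(b), with $\varepsilon=C\varepsilon_2$, in a region of radius $Cg$ around $v_{j-2}$. Conditioning on $\mathcal F_{j-2}$ gives $P(B_j)=\tilde O(\delta)$. We claim that, outside $B_j$, the flat branch of $\Phi v_j$ passes through $\Phi v_{j+1}$.

Suppose that this flat branch passes through $\Phi o$ before reaching $\tilde G_{j+2}$. Here $o\ne v_{j+1}$ lies on the original path from $v_j$ to $v_{j+1}$, and initially $o=v_j$. Let $e$ be the longest edge of that path after $o$. Then $r_{j+1}<|e|\le r_j$. Let $S$ be the component of $T-e$ containing $o$. It is disjoint from $G_{j+1}$, and every pair joining $S$ to its complement has length at least $|e|$.

Let $\pi$ be the preimage of the flat tree path from $\Phi o$ to $\tilde G_{j+2}$. By (6), the image of the original path from $o$ to $v_{j+3}$ also ends in $\tilde G_{j+2}$. The minimax property shows that every edge of $\pi$ has length at most $(1+C\varepsilon_2)|e|$.

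Again by (6), $\pi$ ends in $G_{j+1}$, so it leaves $S$. Its first exiting edge $e'$ satisfies

$$|e|\le|e'|\le(1+C\varepsilon_2)|e|.$$

We check that $e$ and $e'$ are pivotal. Remove from the $r_{j-1}$-graph all pairs joining $S$ to its complement. The remaining graph contains the $r_{j+1}$-graph. In it, the inner endpoints of $e$ and $e'$ are connected to $o$, and from there back to $v_{j-1}$. Their cluster therefore has diameter at least $\tau/2$. The outer endpoints belong to $G_{j-1}$. Their own branches are thus long, $r_{j-1}$-open and disjoint from $S$. This gives two distinct crossing clusters around each edge.

Outside $B_j$ we conclude that $e'=e$. Replace $o$ by the outer endpoint of $e$ and repeat. The process ends at $v_{j+1}$, which proves the claim. It also shows that both branches use the same edge into $v_{j+1}$.

**Step 3 (Summing the errors).** Fix the final step $j$. Consider the edge into $v_j$ and the longest edge between $v_j$ and $v_{j+1}$. Both are pivotal by Step 2. The first is longer than $r_j$, and the second is not.

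By Lemma 6(a), except with probability $\tilde O(K\delta)$, neither length is within $C\varepsilon_1$ of $r_j$. The image of the branch after $v_j$ is then $r_j$-open, so $\Phi v_j\in\tilde G_j$. The image of the edge into $v_j$ is still longer than $r_j$. Outside $B_{j-1}$, the flat branch of $\Phi v_{j-1}$ therefore enters $\tilde G_j$ exactly at $\Phi v_j$. A union bound proves the first assertion of the lemma.

For the second, let $Y_i$ be the lateral position at step $j$ of the flat branch started from $\Phi v_i$. Thus $Y_3=\tilde X_j$ and $Y_j=(\Phi v_j)_1$. We have just shown that $E|Y_j-Y_{j-1}|=\tilde O(gK\delta)$.

For $i\le j-2$, we have $Y_i=Y_{i+1}$ outside $B_i$. The event $B_i$ is known by step $i+5$ of the flat model, enlarged by $\mathcal F_0$. At that step the two flat branches are still within $O(g)$. By Lemma 4(a), or directly if $i+5\ge j$,

$$E|Y_{i+1}-Y_i|\le Cg\,P(B_i)=\tilde O(\ell\delta).$$

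Summing over $i$ and using (5) completes the proof. □

#### 3.4.4 Proof 4 – Theorem 1

Choose integers

$$K_1\asymp\theta^{-0.22},\qquad K_2\asymp\theta^{-0.42},\qquad K_3\asymp\theta^{-0.48},$$

with $K_2$ a multiple of $K_1$. A short block consists of $K_1$ steps, and a long block consists of $K_2$ steps.

**Step 1 (The clock).** Let $D_i$ be the lateral increment of a branch over the $i$th short block. Let $\mu_i$ be its conditional mean at the start of the block. Apply Lemma 7 with $K=K_1$ and $\delta=\tilde O(\sqrt\theta)$, taking $x$ at the current lateral position.

The error in that lemma is $\tilde O(\ell K_1)$ in size and $\tilde O(\ell K_1\delta)$ in mean. Its second moment is therefore $\tilde O(\ell^2K_1^2\delta)=O(\ell^2)$. The first three steps contribute $O(g)$. By Lemma 4(a,b),

$$\mu_i=\tilde O(\ell),\qquad \operatorname{Var}(D_i\mid\text{start of the block})=(1+o(1))\,|\nabla p(x')|^2V(x'),\tag{7}$$

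where $V(x')$ is the number from Lemma 4 for steps $3$ to $K_1$ of the associated flat model. Taking $x'=x$ shows that the conditional variance is always $\tilde O(K_1\ell^2)$.

As long as the branch is within $\tilde O(N\sqrt\theta)$ of the central line $p=0$, we may take $x'$ on that line. Let $V_i$ be the resulting deterministic value of $|\nabla p(x')|^2V(x')$. Accumulate the numbers $V_i$ linearly across their blocks, from height $Nt_0$ to height $Nt_1$. Define $N^2\sigma_n^2$ to be the total, and $c_n(t)$ to be the fraction accumulated by height $Nt$.

There are of order $N/(\tau K_1)$ short blocks. The bounds in Lemma 4 therefore give the stated bounds on $\sigma_n$ and $c_n$. In particular, $N\sigma_n$ equals $\ell\theta^{-1/2}$ up to powers of $L$.

**Step 2 (The drift).** Let $A_q$ be the sum of the $\mu_i$ over the $q$th long block. By (7), $A_q=\tilde O(\ell K_2/K_1)$.

Condition at the start of the preceding long block. The conditional mean of $A_q$ then equals that of the displacement over block $q$. Apply Lemma 7 with $K=2K_2$, $x'=x$ and $\delta=\theta K$. Together with Lemma 4(d), it bounds this mean by

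$$\tilde O\big(\ell\theta K_2^2+\ell K_2^{-1/4}\big).$$

There are $O(1/(\theta K_2))$ long blocks. Apply Azuma's inequality separately to the even and the odd ones. Outside a negligible event, every partial sum satisfies

$$\Big|\sum_i\mu_i\Big|=\tilde O\Big(\ell K_2+\frac{\ell}{\theta K_2^{5/4}}+\frac{\ell K_2}{K_1\sqrt{\theta K_2}}\Big)=\tilde O(\ell\theta^{-0.49})=o(N\sigma_n).\tag{8}$$

The last equality uses (1).

The martingale $\sum_i(D_i-\mu_i)$ has increments $\tilde O(K_1\ell)$ and total conditional variance $\tilde O(N\ell)$. By Freedman's inequality [24], its maximum is $\tilde O(\sqrt{N\ell})$ outside a negligible event. In particular, the branch does not leave the tube laterally. Motion within a block is $O(K_1g)=o(N\sigma_n)$. A union bound over starting nodes proves part 1.

**Step 3 (Several branches).** Divide the martingales by $N\sigma_n$ and use the clock $c_n$. Their jumps tend uniformly to zero. By (7), each predictable quadratic variation converges to the elapsed time. The martingale central limit theorem [25] and (8) show that the family of paths is tight. Every subsequential limit consists of Brownian motions that are martingales in a common filtration.

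For two branches, let $\zeta_n$ be the first endpoint of a short block at which their distance is at most $10K_1g$. Before $\zeta_n$, their block increments are conditionally independent by Lemma 3(a), and their difference keeps its sign.

At $\zeta_n$, apply Lemma 7 to both branches with the same map, taking $K=K_3$ and $\delta=\theta K_3$. By Lemma 4(c), the probability that they fail to merge in the next $K_3$ steps is

$$\tilde O\big(\theta K_3^2+K_1/\sqrt{K_3}+K_3^{-1/4}\big)=o(1).$$

These steps take $o(1)$ clock time. Thus the merging time differs from $\zeta_n$ by $o(1)$ in probability.

Pass to a subsequence on which the truncated clock times $\zeta_n$ also converge, to $\zeta$. Before $\zeta$, the limiting difference has quadratic variation $2\,du$ and does not change sign. If $\zeta<1$, it vanishes from $\zeta$ onward. Brownian motion changes sign immediately after hitting zero, so $\zeta$ is the first meeting time, truncated at $1$.

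Each pair of limiting paths therefore has cross variation $(u-\zeta)_+$, where $\zeta$ is its meeting time. This is the standard martingale characterization of coalescing Brownian motions. Part 2 follows for the Poisson process.

**Step 4 (A sample of fixed size).** Conditioning the Poisson process to have $n$ points multiplies probabilities by $O(\sqrt n)$. Negligible events therefore remain negligible.

By part 1 and Lemma 3(a), the variables in part 2 are determined by the points in a strip around $\gamma$ of probability mass $q_n=o(1)$. The binomial and Poisson processes restricted to this strip have total variation distance at most $q_n$. Hence part 2 also holds for the original sample. □

## 4 Clustering error

### 4.1 Partitions into subtrees

Suppose that the true class is constant on each side of $\gamma$ in a thin tube, and differs between the two sides. This is the case when $\gamma$ is a regular arc of the boundary between two basins of attraction.

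A **$k$-subtree labeling** deletes at most $k-1$ edges of $T$ and gives one label to each remaining component. This class includes single linkage with $k$ clusters, and every partition satisfying Constraint 2 of [1].

**Theorem 2** *Assume the conditions of Section 3.1 and the above condition on the true classes. There is a constant $C$ such that, for every fixed $k$ and with probability tending to one, every $k$-subtree labeling misclassifies at least*

$$\frac{n\sqrt{\theta_n}}{(\log n)^C}$$

*sample points. By (1), this is at least $n^{7/8}/(\log n)^{C+1}$ for large $n$.*

***(see Proof 5)***

### 4.2 Proof 5 – Theorem 2

We use the original, undilated coordinates. Fix $\varepsilon>0$ and $k$ disjoint closed intervals $I_1,\dots,I_k\subset(0,1)$ of positive length. Let $u_i$ be the left endpoint of $I_i$. In the rescaled coordinates of Theorem 1, start two branches at $(\pm a,u_i)$.

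Choose $a>0$ small, and then $b>0$ small. By Theorem 1, for large $n$ the following hold for all $i$ with probability at least $1-\varepsilon$:

- The two branches merge before the midpoint of $I_i$.
- During $[u_i,u_i+b]$, they remain on opposite sides of $[-a/2,a/2]$.

Let $R_i$ be the region where $|p|\le a\sigma_n/4$ and $c_n(t)\in[u_i+b/3,u_i+2b/3]$. By Lemma 3(b), the branch of every node in $R_i$ has joined the two outer branches by the first step after they merge. All nodes of $R_i$ are therefore connected in $T$ through edges whose clock times lie in $I_i$.

These $k$ sets of edges are disjoint. Whichever $k-1$ edges are deleted, one set is untouched, and all nodes of the corresponding region $R_i$ receive the same label. All its nodes on at least one side of $\gamma$ are then misclassified.

Each half of each $R_i$ has probability mass at least $cab\,\sigma_n(\log n)^{-C}$. With probability tending to one, it contains at least half its expected number of sample points. An additional factor of $\log n$ absorbs the constant $cab$. Since $\varepsilon$ was arbitrary, the theorem follows. □

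## 5 Analysis

### 5.1 Rate analysis

For a $C^3$ density in the plane, a suitable kernel estimator recovers the gradient with uniform error $O((\log n/n)^{1/4})$ on compact sets. It therefore locates gradient lines in a regular tube to that order. Under further conditions, gradient error bounds also control basin boundaries [8]. Theorem 2 shows that a bounded number of MST subtrees cannot resolve a boundary more finely than $n^{-1/8}$, up to logarithms. The loss is a power of $n$, and no choice of objective on the subtrees can remove it.

The four-arm exponent is $5/4$ on the triangular lattice [26] and is expected to be the same for discs. If so, then $\ell=N^{4/7+o(1)}$ and $\sigma_n=n^{-3/28+o(1)}$. This numerical value is conditional, and neither theorem uses it.

### 5.2 Weakness analysis

The results are planar and concern regions without critical points. We do not prove a matching upper bound for the total error of OPM, which would require control near saddles and in the tails.

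The scale and the clock are determined only up to powers of $\log n$. Convergence is proved for finitely many branches, and not in the topology of compact sets of paths used in [15].

The near-critical estimates quoted from [19] are obtained there by adapting Kesten's argument, and that paper gives the adaptation in outline. Our proofs use them only through (P1)–(P3).

## 6 Conclusion

Near a regular gradient line of a smooth planar density, the branches of the Euclidean MST have the finite-dimensional limit law of the Brownian web. The fluctuation scale is set by near-critical percolation. Branches from opposite sides of a class boundary merge at this scale, so a clustering into boundedly many subtrees must misclassify a fraction at least $n^{-1/8}$ of the data, up to logarithms. This bound applies even when the connectivity objective is minimized exactly.
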